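\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CMD}{\mathrm{CMD}_{\mathcal H}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\DS}{\mathcal D_S}
\newcommand{\IS}{\mathcal I_S}
\newcommand{\hD}{\widehat{\mathcal D}_S}

\begin{document}

\begin{center}
{\large\bf Conditional Variable Screening below the Estimation Barrier:\\[2pt]
Minimax Signal Levels for Martingale Difference Divergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The sure screening property is usually deduced from uniform estimation of a
dependence measure. For the conditional martingale difference divergence of
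Fang, Yuan, Yin and Ye, this argument ranks the active predictors first only
under a gap condition, which can fail when the predictors depend on the
conditional set. We adjust the measure for this dependence and recover the
active set exactly, with no gap condition and no exponential moments. Suppose
that the $d$ conditioning variables have an unknown density bounded above and
below, and that the regressions of the response and of the predictors on them
have H\"older smoothness $\alpha$ and $\beta$. Put $\nu=(\alpha+\beta)/d$.
For $\alpha,\beta\le1$ we determine the minimax signal exponent, which has
three regimes. When $\log p\le n^{1-4\nu-\varepsilon}$, the smallest signal
that permits screening has exact order $(\log p/n^4)^{\nu/(3+4\nu)}$. This is
polynomially smaller than the minimax error for estimating the measure of even
one predictor. For every $\alpha$ and $\beta$ we identify exactly when such a
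separation occurs.
\end{quotation}

\section{Introduction}

A screening procedure shortens a very long list of predictors. It has the
\emph{sure screening property} if, with probability tending to one, it loses no
active predictor (Fan and Lv, 2008). Model-free procedures rank the predictors
by a dependence measure, such as distance correlation (Li, Zhong and Zhu, 2012)
or martingale difference correlation (Shao and Zhang, 2014). The usual analysis
shows that all $p$ measures are estimated with an error below the weakest active
signal.

Conditional procedures look for predictors that matter once a set
$\boldsymbol X_S$ of variables is accounted for. Examples are given by Barut,
Fan and Verhasselt (2016), Wen et al.\ (2018), Fan, Wang and Zhao (2024) and Shi
et al.\ (2026), and a sequential procedure by Chatterjee, Niu and Bhattacharya
(2026). Fang, Yuan, Yin and Ye (2026), hereafter FYYY, introduced the
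conditional martingale difference divergence $\CMD$. Let $\omega_j$ be its
normalized square for the $j$th predictor. Their main result, Theorem 4, states
that for a sub-Gaussian response and $0<\gamma<1/2-\kappa$,
\begin{equation}\label{eq:old}
P\Big(\max_j|\widehat\omega_j-\omega_j|\ge cn^{-\kappa}\Big)
=O\big(p[\exp(-c_1n^{1-2(\kappa+\gamma)})+n\exp(-c_2n^\gamma)]\big).
\end{equation}
Sure screening follows if every active predictor has $\omega_j\ge2cn^{-\kappa}$.
Ranking consistency follows if a large enough gap $\delta>0$ separates the
active values of $\omega_j$ from the inactive ones.

Two questions are left open. The first concerns dependence. FYYY show that
$\CMD$ vanishes for an inactive predictor that is independent of
$\boldsymbol X_S$, and their Remark 4 defers the dependent case to future work.
In that case $\delta$ can be negative and the selected set can contain every
predictor. The second question is how weak a signal can then be found, and
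whether a bound such as \eqref{eq:old} is needed to find it.

Removing the effect of $\boldsymbol X_S$ leads to a kernel version of the
expected conditional covariance. Let $\nu$ be the total smoothness of the two
regressions on $\boldsymbol X_S$, divided by the dimension of $\boldsymbol X_S$.
For $\nu<1/2$ and a design density that is only bounded above and below, double
cross-fitting estimates the scalar functional at rate $n^{-\nu}$ up to
logarithms (Newey and Robins, 2018; McClean et al., 2024). This is slower than
the rate $n^{-2\nu/(1+2\nu)}$ for smooth designs (Robins et al., 2009). Recent
work shows that a rough design has a real cost; see Park (2026) for this
functional and Aronow and Lopatto (2026) for variance estimation.

This article answers both questions. Let $\log p=n^{\xi+o(1)}$ with
$0\le\xi<1$, let the squared active signals be at least $n^{-\kappa}$, and put
\begin{equation}\label{eq:kstar}
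\kappa^*=\begin{cases}
\dfrac{2\nu(4-\xi)}{3+4\nu}, & 4\nu<1-\xi,\\[6pt]
2\nu, & 2\nu\le1-\xi\le4\nu,\\
1-\xi, & 1-\xi<2\nu.
\end{cases}
\end{equation}
First, for smoothness indices at most one, we obtain sure screening, ranking
consistency and exact recovery for all $\kappa<\kappa^*$, without independence
or a gap condition. Second, for $\kappa>\kappa^*$ no procedure is sure to keep
the active predictors, even if it may retain $p^{1-\eta}$ predictors. Third, the
analogue of \eqref{eq:old} fails for every estimator once $\kappa>2\nu$. In the
first regime of \eqref{eq:kstar}, therefore, \emph{the active set can be
recovered although the signals that define it cannot be estimated}. At any
smoothness, this happens if and only if $4\nu<1-\xi$. To our knowledge, the
first regime and this separation are new.

Several tools are borrowed. Fourth-order statistics within cells were used to
test conditional independence against total variation alternatives by Canonne
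et al.\ (2018) and Neykov, Balakrishnan and Wasserman (2021). Correcting a close
pair by a polynomial fitted at a coarser scale is the two-scale idea of Dobriban
et al.\ (2026). Fitting the two regressions on disjoint observations follows
Newey and Robins (2018), and truncating vector summands is a standard robust
device (Catoni and Giulini, 2018). Our lower bounds use moment matching and
Poisson sampling (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). The
main new step is Lemma \ref{lem:moment}, which matches the moments of a prior
under which the predictor is \emph{exactly} inactive.

Section \ref{sec:method} presents the measure and two statistics. Section
\ref{sec:screen} contains the screening theorem and the lower bounds, and
Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{General methodology}\label{sec:method}

\paragraph{Notations.}
Write $Z=\boldsymbol X_S\in\mathbb R^d$, and let $X_1,\dots,X_p$ be the other
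predictors. We observe $n$ i.i.d.\ copies of $(Y,Z,X_1,\dots,X_p)$. The inactive
set is $\IS=\{j:E(Y|Z,X_j)=E(Y|Z)\text{ a.s.}\}$. The active set $\DS$ is its
complement, and $s_n=|\DS|$.

Let $k_1$ and $k_2$ be Gaussian kernels on $\mathbb R^d$ and $\mathbb R$ with
fixed bandwidths. Let $w_1,w_2$ be their spectral densities and $\phi_1,\phi_2$
their feature maps, so that $\|\phi_1\|=\|\phi_2\|=1$. Tensor products carry
the Hilbert--Schmidt norm, and $\Cov(G,H)=E(G\otimes H)-EG\otimes EH$. Put
\[
A=Y\phi_1(Z),\quad B_j=\phi_2(X_j),\quad m(z)=E(Y|Z=z),\quad g_j(z)=E(B_j|Z=z).
\]
By Theorem 1(a) of FYYY, $\CMD(Y,X_j|Z)=\|\Cov(A,B_j)\|$.

For a Hilbert-valued function on $[0,1]^d$, $\|\cdot\|_0$ is the supremum norm.
For $\alpha>0$, $\|\cdot\|_\alpha$ is the maximum of the supremum norms of the
derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and of the H\"older
constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones.

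\subsection{Adjusted Conditional Martingale Difference Divergence}

\paragraph{A motivating example.}
Let $Z$ be uniform on $[0,1]$ and let $X_1,e_0,e_2,\dots,e_p$ be standard
normal, all independent. Set
\[
Y=1+Z+\eta X_1+e_0,\qquad X_j=(2Z-1)^2+e_j\quad(j\ge2).
\]
For $\eta\ne0$ only $X_1$ is active, and its $\CMD$ is proportional to $|\eta|$.
By Theorem \ref{thm:measure}(c) below, all other predictors have the same
positive $\CMD$, which does not involve $\eta$. For small $\eta$ the active
predictor is ranked last at the population level. Subtracting a linear function
of $Z$ from $X_j$ does not help. This suggests centering conditionally on $Z$.

\begin{definition}
Let $\Gamma_j(z)=\Cov(A,B_j\,|\,Z=z)$. The adjusted conditional martingale
difference divergence of $X_j$ is $\theta_j=\|E\,\Gamma_j(Z)\|$.
\end{definition}

\begin{theorem}\label{thm:measure}
Suppose that $E(Y^2)<\infty$.
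\begin{enumerate}
\item[(a)] We have
$\theta_j^2=\iint|E[\{Y-m(Z)\}e^{i\langle t_1,Z\rangle+it_2X_j}]|^2
w_1(t_1)w_2(t_2)\,dt_1dt_2$. The statements $j\in\IS$, $\theta_j=0$ and
$\Gamma_j(Z)=0$ a.s.\ are equivalent.
\item[(b)] If $X_j$ is independent of $Z$, then $\theta_j=\CMD(Y,X_j|Z)$.
\item[(c)] If $j\in\IS$ and $m(Z)\ne0$ a.s., then $\CMD(Y,X_j|Z)=0$ only if
$X_j$ is independent of $Z$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not claim the measure as new. It is an integrated conditional moment in
the sense of Bierens (1982), and measures of this form underlie the tests of
Zhang et al.\ (2025) and Lee and Zhang (2026). By (b), it equals $\CMD$ in the
case where FYYY show that $\CMD$ characterizes inactivity.
\end{remark}

\subsection{Empirical Statistics and Deviation Bounds}

Fix $d$, constants $\sigma,L\ge1$ and $\bar f>1$, and indices $\alpha,\beta\ge0$
with $\alpha+\beta>0$. Let $\mathcal P$ be the class of laws that satisfy the
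following conditions.
\begin{description}
\item[(C1)] $E(Y^2|Z)\le\sigma^2$ a.s.
\item[(C2)] $Z$ has a density on $[0,1]^d$ with values in $[1/\bar f,\bar f]$.
\item[(C3)] $\|m\|_\alpha\le L$ and $\max_j\|g_j\|_\beta\le L$.
\end{description}
The density is unknown and may be discontinuous. For $\beta=0$, Condition (C3)
places no restriction on $X_1,\dots,X_p$. Put
\[
\nu=\frac{\alpha+\beta}d,\qquad \nu_0=\frac{\min(\alpha,1)+\min(\beta,1)}d .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only
on the fixed quantities above and on the bandwidths.

Write $[w]_\tau=w\,\boldsymbol1(\|w\|\le\tau)$. Let $\mathbf v(z)\in\mathbb R^r$
list the monomials of degree at most $\lfloor d/2\rfloor$. Fix a confidence
parameter $t\in[1,n]$ and a predictor $j$. In the two constructions below, $A_i$
and $B_i$ are the values of $A$ and $B_j$ for observation $i$.

\paragraph{An estimator of $\theta_j$.}
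There is a curve from $[0,1]$ onto $[0,1]^d$ that is H\"older continuous with
exponent $1/d$ (Milne, 1980). Order the observations by the first time at which
it visits $Z_i$. Start from $I_0=\{1,\dots,n\}$, and perform stage
$l=0,1,\dots$ as long as $|I_l|\ge4r$.

Cut $I_l$ into consecutive blocks with sizes in $[4r,8r)$. In each block, choose
among the vectors $\mathbf v(Z_i)$ a basis of their span that has maximal
volume, and call its index set $J$. Choose $J'$ in the same way from the rest of
the block. By Cramer's rule, every other index $i$ of the block satisfies
\[
\mathbf v(Z_i)=\sum_{e\in J}c_{ie}\mathbf v(Z_e)=\sum_{e\in J'}c'_{ie}\mathbf v(Z_e),
\qquad |c_{ie}|,|c'_{ie}|\le1 .
\]
Summing over these other indices, assign to the block
\[
W=\sum_{i}\Big(A_i-\sum_{e\in J}c_{ie}A_e\Big)\otimes
\Big(B_i-\sum_{e\in J'}c'_{ie}B_e\Big).
\]
Let $I_{l+1}$ be the union of the sets $J\cup J'$ over all blocks. Define
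\begin{equation}\label{eq:lin}
\widehat\theta_j=\frac1n\Big\|\sum_l\ \sum_{\text{blocks of }I_l}[W]_{\tau_l}\Big\|,
\qquad \tau_l=\sqrt{|I_l|/(t+l)}.
\end{equation}

\paragraph{A four-point statistic.}
Divide $[0,1]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal \emph{coarse} cubes.
Divide each of these into $K$ equal \emph{fine} cubes, where $K$ is the $d$th
power of an integer. Fix small balls $O_1,\dots,O_r\subset(0,1)^d$ around $r$
points at which the vectors $\mathbf v$ are linearly independent. Take the balls
so small that any nodes, one from each ball, have Lagrange polynomials with
gradients bounded on $[0,1]^d$ by a constant depending only on $d$.

Draw $N\sim\mathrm{Poisson}(n/8)$ and keep the first $\min(N,n)$ observations,
in their original order. If a coarse cube holds at least $4r+4$ of them, split
its first $4r+4$ into two consecutive groups. Each group consists of a pair,
labelled $1,2$, followed by two $r$-tuples $J$ and $J'$. Call the cube
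\emph{usable} if
\begin{itemize}
\item the four members of the two pairs lie in one fine cube, and
\item each of the four $r$-tuples lies in $O_1\times\dots\times O_r$, after the
coarse cube is rescaled to $[0,1]^d$.
\end{itemize}
Let $L_e$ be the Lagrange polynomial of node $Z_e$ within its $r$-tuple. For the
first group of a usable cube put
\[
V=\frac12\Big[A_1-A_2-\sum_{e\in J}\{L_e(Z_1)-L_e(Z_2)\}A_e\Big]\otimes
\Big[B_1-B_2-\sum_{e\in J'}\{L_e(Z_1)-L_e(Z_2)\}B_e\Big],
\]
and define $V'$ likewise from the second group. Set
\begin{equation}\label{eq:four}
T_j=\frac{K^3}n\sum_{\text{usable cubes}}[\langle V,V'\rangle]_\tau,
\qquad \tau=\sqrt{n/(K^3t)}.
\end{equation}
Both \eqref{eq:lin} and \eqref{eq:four} can be computed from kernel evaluations.

\begin{theorem}\label{thm:dev}
Assume (C1)--(C3) with $\nu\le1/2$, and let $1\le t\le n$.
\begin{enumerate}
\item[(a)] With probability at least $1-6e^{-t}$,
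$|\widehat\theta_j-\theta_j|\le C(\sqrt{t/n}+n^{-\nu})$.
\item[(b)] Let $b=Cn^{-\nu}K^{-\nu_0}$. There are $c_0,C_2>0$, depending only on
$d$, $\bar f$ and $\sigma$, such that with probability at least $1-3e^{-t}$,
\begin{align*}
T_j&\ge c_0(\theta_j-b)_+^2-C_2\sqrt{K^3t/n},\\
T_j&\le C_2b^2+C_2\sqrt{K^3t/n}\qquad\text{if }j\in\IS .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Very close pairs have a small bias, but they sample $\Gamma_j$ with weights
distorted by the unknown density. In a linear statistic this distortion can
cancel the signal. The statistic $T_j$ squares the local means before adding
them, so the distortion costs only a constant factor. It is not an estimator of
$\theta_j^2$. It works because an inactive predictor has $\Gamma_j=0$ almost
everywhere, and not merely on average.
\end{remark}

\section{Variable Screening with the Adjusted Measure}\label{sec:screen}

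\subsection{Sure Screening Property}

Let $\rho>0$ be the signal level to be detected, and put
$C_0=\max\{1,(16C_2/c_0)^2\}$. Define scores $\widehat\psi_j$ as follows.
\begin{enumerate}
\item If $n\rho^4<C_0t$, let $\widehat\psi_j=4\widehat\theta_j^{\,2}$.
\item Otherwise let $K$ be the largest $d$th power of an integer with
$K^3\le n\rho^4/(C_0t)$, and let $\widehat\psi_j=8T_j/c_0$.
\end{enumerate}
The selected set is $\hD=\{j:\widehat\psi_j\ge\rho^2\}$. The rule does not use
$\alpha$, $\beta$ or $L$. Put
\begin{equation}\label{eq:rate}
\bar\rho_n(t)=\sqrt{\frac tn}+n^{-\nu}
\min\Big\{1,\Big(\frac t{n^{1-4\nu}}\Big)^{\nu_0/(3+4\nu_0)}\Big\}.
\end{equation}
For $\alpha,\beta\le1$ the second term equals
$\min\{n^{-\nu},(t/n^4)^{\nu/(3+4\nu)}\}$.

\begin{theorem}\label{thm:sure}
There is a constant $C_1$ with the following property. Assume (C1)--(C3), and
let $1\le t\le n$. If $\min_{j\in\DS}\theta_j\ge\rho\ge C_1\bar\rho_n(t)$, then
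\begin{equation}
P(\DS\subset\hD)\ge1-6s_ne^{-t}.
\end{equation}
Moreover, ranking consistency and exact recovery hold:
\begin{equation}\label{eq:rank}
P\Big(\max_{j\in\IS}\widehat\psi_j<\rho^2\le\min_{j\in\DS}\widehat\psi_j\Big)
=P(\hD=\DS)\ge1-6pe^{-t}.
\end{equation}
\end{theorem}

\begin{remark}
There are at most $(p+d)^d$ conditional sets of size $d$. By a union bound,
exact recovery holds simultaneously for all of them that satisfy the
hypotheses, with probability at least $1-6(p+d)^{d+1}e^{-t}$. Hence
$t=(d+2)\log(p+d)$ allows the conditional set to be chosen among these from the
same data. The theorem of FYYY treats a set fixed in advance.
\end{remark}

\subsection{Optimality and the Estimation Barrier}

In this subsection the constants may also depend on $\varepsilon$. Put
\[
\underline\rho_n=\sqrt{\frac{\log p}n}+
\min\Big\{n^{-\nu-\varepsilon},\Big(\frac{\log p}{n^4}\Big)^{\nu/(3+4\nu)}\Big\}.
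\]

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1$ and $2\le p\le e^n$, and let $n\ge C$.
\begin{enumerate}
\item[(a)] Let $\widetilde{\mathcal D}$ be any, possibly randomized, rule that
retains at most $d_2$ predictors. There is a law in $\mathcal P$ with a single
active predictor $j$ such that $\theta_j\ge c\,\underline\rho_n$ and
\[
P(\DS\subset\widetilde{\mathcal D})\le(d_2/p^{1-\varepsilon})^{1/2}+C/n .
\]
\item[(b)] Every estimator $\widetilde\theta_1$ satisfies
$\sup_{\mathcal P}P(|\widetilde\theta_1-\theta_1|\ge cn^{-\nu-\varepsilon})\ge1/3$.
\end{enumerate}
\end{theorem}

Part (b) is a rough-design estimation bound of the kind cited in the
introduction. We prove it for $\theta_1$ so that the comparison is
self-contained. Part (a) is more delicate, since one of the hypotheses being
compared must consist of exactly inactive predictors.

\begin{corollary}\label{cor}
Let $p\to\infty$ and $\log p=n^{\xi+o(1)}$ with $0\le\xi<1$. Consider the laws
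in $\mathcal P$ with $\min_{j\in\DS}\theta_j^2\ge n^{-\kappa}$, and let
$\kappa^*$ be as in \eqref{eq:kstar}.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa^*$ and $\eta>0$, the worst-case sure screening
probability of every rule that retains at most $p^{1-\eta}$ predictors tends to
zero.
\item[(b)] Suppose that $\alpha,\beta\le1$ or that $4\nu\ge1-\xi$. If
$\kappa<\kappa^*$, the rule with $\rho^2=n^{-\kappa}$ and $t=2\log p$ satisfies
$P(\hD=\DS)\to1$ uniformly.
\item[(c)] For arbitrary $\alpha$ and $\beta$, uniform exact recovery is
possible at some $\kappa>2\nu$ if and only if $4\nu<1-\xi$.
\item[(d)] If $\alpha,\beta\le1$ and $4\nu<1-\xi$, then for small $\varepsilon$
the signal levels in Theorems \ref{thm:sure} and \ref{thm:lower}(a) agree up to
constants. With $t=2\log p$, both have order $(\log p/n^4)^{\nu/(3+4\nu)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $d=6$, as in the simulations of FYYY. Let $m$ be Lipschitz, let the
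predictors be unrestricted, and let $p$ be polynomial in $n$. Screening is then
possible for $\kappa<4/11$ and impossible for $\kappa>4/11$, whereas estimation
of $\theta_j^2$ to accuracy $n^{-\kappa}$ is impossible for $\kappa>1/3$.

The corollary also says how large the conditional set may be. For
$\alpha,\beta\le1$ and $0<\kappa<(1-\xi)/2$, the critical size is
$d=(\alpha+\beta)(8-2\xi-4\kappa)/(3\kappa)$ for screening and
$d=2(\alpha+\beta)/\kappa$ for estimation. Finally, $\kappa^*\to0$ as $\nu\to0$,
so a condition such as (C3) cannot be dropped.
\end{remark}

\subsection{The Unadjusted Measure}

Conditions (C1)--(C3) serve to discard predictors that are related to $Y$ only
through $Z$. They are not needed for the original score $\omega_j$. For
completeness we record what a routine truncation gives in that setting.

\begin{proposition}\label{prop}
Let $Z$ have any dimension and any law. Suppose that $E(Y^4)$ is bounded and
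that the two variance terms normalizing $\omega_j$ are bounded away from zero.
For constants $c,C$ depending only on these bounds and for $1\le t\le cn$, there
are estimators $\widetilde\omega_j\ge0$ with
\[
P\big(|\widetilde\omega_j^{1/2}-\omega_j^{1/2}|>C\sqrt{t/n}\big)\le6e^{-t}.
\]
\end{proposition}

Take $t$ to be a small multiple of $n^{1-2\kappa}$, $n^{1-\kappa}$ or
$n\delta^2$. The three conclusions of Theorem 4 of FYYY then hold for
$\widetilde\omega_j$, with error probabilities $6p\exp(-cn^{1-2\kappa})$,
$6s_n\exp(-cn^{1-\kappa})$ and $6p\exp(-cn\delta^2)$, respectively. In
particular, sure screening extends to every $\kappa<1$.

\section{Conclusion}\label{sec:concl}

With dependent predictors, the adjusted divergence supports exact recovery of
the active set. For large conditional sets it does so at signal levels that no
estimator can resolve, so an analysis through uniform estimation cannot reach
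the optimal level.

Three limitations remain. When $\max(\alpha,\beta)>1$ and $4\nu<1-\xi$, we prove
the separation but not the exact exponent, which lies between
$2\nu+2\nu_0(1-\xi-4\nu)/(3+4\nu_0)$ and $\kappa^*$. In the middle regime of
\eqref{eq:kstar}, the bounds match only up to a factor $n^\varepsilon$. Finally,
$d$ is fixed and the statistics were designed for their rates. Their constants
are large, and we have not studied them numerically.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation
under rough random design. arXiv:2607.13170.
\item Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure
independence screening. \emph{J. Amer. Statist. Assoc.} 111, 1266--1277.
\item Bierens, H. J. (1982). Consistent model specification tests.
\emph{J. Econometrics} 20, 105--134.
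\item Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing
conditional independence of discrete distributions. \emph{Proc. STOC}, 735--748.
\item Catoni, O. and Giulini, I. (2018). Dimension-free PAC-Bayesian bounds for
the estimation of the mean of a random vector. arXiv:1802.04308.
\item Chatterjee, A., Niu, Z. and Bhattacharya, B. B. (2026). Conditional mean
independence, global sensitivity analysis, and variable screening using nearest
neighbor graphs. arXiv:2607.04692.
\item Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved
variance estimation in homoskedastic nonparametric random-design regression via
a two-scale approach. arXiv:2609.08783.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh
dimensional feature space. \emph{J. Roy. Statist. Soc. B} 70, 849--911.
\item Fan, J., Wang, W. and Zhao, Y. (2024). Conditional nonparametric variable
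screening by neural factor regression. arXiv:2408.10825.
\item Fang, L., Yuan, Q., Yin, X. and Ye, C. (2026). Variable screening via
conditional martingale difference divergence. \emph{Statist. Sinica} 36,
279--303. Numbering follows arXiv:2206.11944.
\item Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence.
arXiv:2611.16227.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the
$L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113,
221--253.
\item Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance
correlation learning. \emph{J. Amer. Statist. Assoc.} 107, 1129--1139.
\item McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024).
Double cross-fit doubly robust estimators: beyond series regression.
arXiv:2403.15175.
\item Milne, S. C. (1980). Peano curves and smoothness of functions.
\emph{Adv. Math.} 35, 129--157.
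\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder
rates for semiparametric estimation. arXiv:1801.09138.
\item Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal
conditional independence testing. \emph{Ann. Statist.} 49, 2151--2177.
\item Park (2026). As reported in Section 1.1.2 of \emph{Extrapolation beyond
overlap: minimax risk and model sensitivity}, arXiv:2612.45279.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in
Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Shao, X. and Zhang, J. (2014). Martingale difference correlation and its
use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109,
1302--1318.
\item Shi, Y., Li, N., Li, Q., Pan, D. and Wang, J. (2026). Two kernel-based
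feature screening procedures for high-dimensional response data.
\emph{Statist. Sinica} 36, 1155--1174.
\item Wen, C., Pan, W., Huang, M. and Wang, X. (2018). Sure independence
screening adjusted for confounding covariates with ultrahigh dimensional data.
\emph{Statist. Sinica} 28, 293--317.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large
alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}
62, 3702--3720.
\item Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional
mean independence using generative neural networks. arXiv:2501.17345.
\end{list}}

\section*{Appendix}
\appendix

\section{Bernstein's Inequality and Truncation}

We use the following consequence of Pinelis (1994, Theorem 3.4). Let $G_i$ be
independent centered elements of a separable Hilbert space with $\|G_i\|\le M$
and $\sum_iE\|G_i\|^2\le v$. Then
\begin{equation}\label{eq:bern}
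P\Big(\Big\|\sum_iG_i\Big\|>\sqrt{2vt}+\tfrac23Mt\Big)\le2e^{-t}.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $W_i$ be independent elements of such a space with $\sum_iE\|W_i\|^2\le v$.
For $\tau,t>0$, with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_i[W_i]_\tau-\sum_iEW_i\Big\|\le v/\tau+\sqrt{2vt}+2\tau t .
\]
\end{lemma}

\begin{proof}
We have $\|EW_i-E[W_i]_\tau\|\le E\|W_i\|^2/\tau$. Apply \eqref{eq:bern} to
$[W_i]_\tau-E[W_i]_\tau$ with $M=2\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The two variance terms are $\|\Cov(A,A)\|^2$ and $\|\Cov(B_j,B_j)\|^2$. Let
$(G,H)$ be one of $(A,B_j)$, $(A,A)$ and $(B_j,B_j)$. The variables
$\frac12(G_{2i-1}-G_{2i})\otimes(H_{2i-1}-H_{2i})$, $i\le n/2$, are i.i.d.\ with
mean $\Cov(G,H)$ and bounded second moment. Lemma \ref{lem:trunc} with
$\tau=\sqrt{n/t}$ gives estimates of all three norms $\|\Cov(G,H)\|$ with error
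at most $C\sqrt{t/n}$, with probability at least $1-6e^{-t}$. Now
$\omega_j^{1/2}$ is a Lipschitz function of these norms on any region where they
are bounded and the last two are bounded away from zero. For $t\le cn$ the
estimates stay in such a region, so the plug-in estimator has the stated
property.
\end{proof}

\section{Properties of the Adjusted Measure}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
For a finite signed measure $\mu$ and a Gaussian kernel with feature map $\phi$
and spectral density $w$, Bochner's representation gives
$\|\int\phi\,d\mu\|^2=\int|\widehat\mu|^2w$. Since $w>0$, this vanishes only if
$\mu=0$.

(a) We have $\Gamma_j(Z)=E[\{Y-m(Z)\}\phi_1(Z)\otimes\phi_2(X_j)\,|\,Z]$. Apply
the preceding identity to the kernel $k_1k_2$ and the measure with density
$E(Y|Z,X_j)-m(Z)$ with respect to the law of $(Z,X_j)$. This gives the formula,
and shows that $\theta_j=0$ implies $j\in\IS$. If $j\in\IS$, conditioning on
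$(Z,X_j)$ gives $\Gamma_j(Z)=0$, which in turn gives $\theta_j=0$.

(b) By the law of total covariance,
\[
\Cov(A,B_j)=E\Gamma_j(Z)+E[m(Z)\phi_1(Z)\otimes\{g_j(Z)-EB_j\}].
\]
Under independence $g_j(Z)=EB_j$, so the last term vanishes.

(c) If $j\in\IS$ and $\CMD=0$, the last term above is zero. Taking coordinates
in the second factor and using injectivity for $\phi_1$, we get
$m(Z)\{g_j(Z)-EB_j\}=0$ a.s. Hence $g_j(Z)=EB_j$ a.s. By injectivity for
$\phi_2$, the conditional law of $X_j$ given $Z$ equals its marginal law.
\end{proof}

\section{Sure Screening Property}

Let $a(z)=m(z)\phi_1(z)=E(A|Z=z)$. Since $\phi_1$ is infinitely differentiable,
$\|a\|_\alpha\le C$. Suppose that $\alpha\le d/2$. By Taylor's theorem, on any
cube of side $h$ in $[0,1]^d$, the function $a$ is a polynomial of degree at
most $\lfloor d/2\rfloor$ plus a remainder $R$ with
\begin{equation}\label{eq:taylor}
\|R(z)\|\le Ch^\alpha,\qquad
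\|R(z)-R(z')\|\le Ch^\alpha(|z-z'|/h)^{\min(\alpha,1)}.
\end{equation}
For $\alpha=0$ take the zero polynomial. The same holds for $g_j$ with $\beta$
in place of $\alpha$. Also, $\|\Gamma_j(Z)\|\le\sigma$ by (C1).

\begin{proof}[Proof of Theorem \ref{thm:dev}(a)]
Condition on $\mathbf Z=(Z_1,\dots,Z_n)$. This fixes all blocks and
coefficients, and the observations remain independent. A block has at least $4r$
members and passes on at most $2r$, so $|I_l|\le n2^{-l}$.

The sets $\{i\}$, $J$ and $J'$ are disjoint. Therefore the $i$th summand of $W$
has conditional mean
\[
\Gamma_j(Z_i)+\Big\{a(Z_i)-\sum_{e\in J}c_{ie}a(Z_e)\Big\}\otimes
\Big\{g_j(Z_i)-\sum_{e\in J'}c'_{ie}g_j(Z_e)\Big\}.
\]
The coefficients reproduce polynomials. By \eqref{eq:taylor}, the second term
has norm at most $Ch^{\alpha+\beta}$, where $h$ is the diameter of the block.

The blocks of one stage occupy non-overlapping time intervals of the curve, so
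$\sum h^d\le C$. H\"older's inequality gives
$\sum h^{\alpha+\beta}\le C|I_l|^{1-\nu}$. Every index, except for fewer than
$4r$ left at the end, appears as $i$ exactly once. Summing over the stages,
\[
\Big\|\sum_l\sum_{\rm blocks}E(W|\mathbf Z)-\sum_{i=1}^n\Gamma_j(Z_i)\Big\|
\le Cn^{1-\nu}.
\]

Within a stage the variables $W$ are conditionally independent, and
$E(\|W\|^2|\mathbf Z)\le C$ by (C1). By Lemma \ref{lem:trunc}, the truncated sum
of stage $l$ is within $C\sqrt{|I_l|(t+l)}$ of $\sum E(W|\mathbf Z)$, except
with probability $2e^{-t-l}$. These errors add up to at most $C\sqrt{nt}$, and
these probabilities to at most $4e^{-t}$. Finally, by \eqref{eq:bern} and
$t\le n$, we have $\|\sum_i\Gamma_j(Z_i)-nE\Gamma_j(Z)\|\le C\sqrt{nt}$, except
with probability $2e^{-t}$. Divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dev}(b)]
Since $P(N>n)\le(e/8)^n\le e^{-t}$, we may analyze the statistic computed from
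the first $N$ terms of an infinite i.i.d.\ sequence. The subsamples in the
coarse cubes are then independent. Their sizes are Poisson, with means bounded
above and below by (C2). Given its size, each subsample is i.i.d.

For a fine cube $Q$, let $f_Q=P(Z\in Q)$. Let $\mathcal E_Q$ be the event that
the coarse cube containing $Q$ is usable, with its four paired points in $Q$.
Each of these points falls in $Q$ with probability of order $1/K$. The other
requirements have probability bounded below. Thus
$P(\mathcal E_Q)\asymp K^{-4}$. Since $f_Q\asymp1/(nK)$,
\begin{equation}\label{eq:weights}
c_0f_Q\le K^3P(\mathcal E_Q)/n\le C_2f_Q ,
\end{equation}
with constants depending only on $d$ and $\bar f$.

The pair and the tuples $J$ and $J'$ are disjoint. Given all locations, $V$
therefore has mean
\[
\tfrac12\{\Gamma_j(Z_1)+\Gamma_j(Z_2)\}+\tfrac12Da\otimes D'g_j .
\]
Here $Da=a(Z_1)-a(Z_2)-\sum_{e\in J}\{L_e(Z_1)-L_e(Z_2)\}a(Z_e)$, and $D'$ is
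defined in the same way from $J'$. The operators $D$ and $D'$ annihilate
polynomials of degree at most $\lfloor d/2\rfloor$, and
$|L_e(Z_1)-L_e(Z_2)|\le CK^{-1/d}$. Applying \eqref{eq:taylor} on the coarse
cube gives
\[
\|Da\|\le Cn^{-\alpha/d}K^{-\min(\alpha,1)/d},\qquad
\|D'g_j\|\le Cn^{-\beta/d}K^{-\min(\beta,1)/d}.
\]

Apart from the count, $\mathcal E_Q$ constrains each observation separately.
Given $\mathcal E_Q$, the variables $V$ and $V'$ are therefore i.i.d., and the
paired points have the law of $Z$ given $Z\in Q$. The common mean is
$\bar\Gamma_Q+b_Q$, where $\bar\Gamma_Q=E\{\Gamma_j(Z)|Z\in Q\}$ and
$\|b_Q\|\le b$. Hence the statistic \eqref{eq:four} without truncation has mean
\[
\mu_j=\sum_Q\frac{K^3P(\mathcal E_Q)}n\,\|\bar\Gamma_Q+b_Q\|^2 .
\]
We have $\sum_Qf_Q\bar\Gamma_Q=E\Gamma_j(Z)$. By \eqref{eq:weights} and Jensen's
inequality, $\mu_j\ge c_0(\theta_j-b)_+^2$. If $j\in\IS$, every $\bar\Gamma_Q$
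is zero by Theorem \ref{thm:measure}(a), and so $\mu_j\le C_2b^2$.

By the independence of $V$ and $V'$ and by (C1),
\[
E(\langle V,V'\rangle^2|\mathcal E_Q)\le\{E(\|V\|^2|\mathcal E_Q)\}^2\le C\sigma^4 .
\]
Give the value zero to coarse cubes that are not usable. The summands are then
independent, and their second moments add up to at most $C\sigma^4n/K^3$, where
$C$ depends only on $d$ and $\bar f$. After enlarging $C_2$, Lemma
\ref{lem:trunc} gives $|T_j-\mu_j|\le C_2\sqrt{K^3t/n}$, except with probability
$2e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sure}]
If $\nu>1/2$, lower $\alpha$ and $\beta$ until $\nu=1/2$. This changes $L$ by a
constant factor and \eqref{eq:rate} by a factor of at most two. So assume that
$\nu\le1/2$ and $C_1\ge1$. Put $y=n\rho^4/t$. We claim that
\begin{equation}\label{eq:claim}
n^{-\nu}\max(1,y)^{-\nu_0/3}\le\rho/C_1 .
\end{equation}
Let $x=n^{1-4\nu}/t$ and $z=n^\nu\rho$, so that $y=xz^4$. If $x\le1$, then
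$z\ge C_1$. If $x>1$, then $z\ge C_1x^{-\nu_0/(3+4\nu_0)}$, and hence
$zy^{\nu_0/3}=z^{(3+4\nu_0)/3}x^{\nu_0/3}\ge C_1$. This proves \eqref{eq:claim}.

Suppose that $y<C_0$. By \eqref{eq:claim},
$\sqrt{t/n}+n^{-\nu}\le C\rho/C_1$. For large $C_1$, Theorem \ref{thm:dev}(a)
gives $|\widehat\theta_j-\theta_j|<\rho/2$. Since $\theta_j=0$ on $\IS$ and
$\theta_j\ge\rho$ on $\DS$, predictor $j$ is classified correctly.

Suppose that $y\ge C_0$. The choice of $K$ gives
$C_2\sqrt{K^3t/n}\le c_0\rho^2/16$ and $K\ge2^{-d}(y/C_0)^{1/3}$. By
\eqref{eq:claim}, $b\le C\rho/C_1$. For large $C_1$ we thus have $b\le\rho/2$
and $C_2b^2<c_0\rho^2/16$. Theorem \ref{thm:dev}(b) gives $T_j\ge c_0\rho^2/8$
if $j\in\DS$, and $T_j<c_0\rho^2/8$ if $j\in\IS$.

In both cases each predictor is misclassified with probability at most
$6e^{-t}$. Take a union bound over $\DS$, or over all $j$.
\end{proof}

\section{Lower Bounds}

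\subsection{Matching the Moments of an Inactive Predictor}

Let $\Theta=[1,\bar f]\times[-1,1]^3$, with points $(\lambda,u,v,w)$. Let $U$ be
the uniform law on $\Theta$. Let $\pi_0$ be the law of $(\lambda,u,v,uv)$ when
$\lambda$, $u$ and $v$ are independent and uniform. Put
\[
F(\lambda,u,v,w)=\lambda(w-uv),
\]
and note that $\int F\,dU=0$. Fix an integer $M\ge4$. Let $\mathcal V'$ be the
space of polynomials $\sum_{i=0}^M\lambda^iP_i(u,v,w)$ in which $P_i$ has total
degree at most $i$. Let $\mathcal V\subset\mathcal V'$ be the subspace in which,
for every $i\ge4$, $P_i$ has degree at most one in $w$.

\begin{lemma}\label{lem:moment}
There are probability measures $U_+$ and $\pi_1$ on $\Theta$ such that
\begin{enumerate}
\item[(a)] $\int P\,dU_+=\int P\,dU$ for all $P\in\mathcal V'$, and
$\int F\,dU_+\ne0$;
\item[(b)] $\int P\,d\pi_1=\int P\,d\pi_0$ for all $P\in\mathcal V$, and
$\int F\,d\pi_1\ne0$.
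\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $w-uv$ has degree two, $F\notin\mathcal V'$. Let $G$ be the residual
of $F$ after projection onto $\mathcal V'$ in $L_2(U)$, scaled so that
$\sup|G|=1$. Because $1\in\mathcal V'$, the measures $dU_\pm=(1\pm G)\,dU$ are
probability measures. They agree with $U$ on $\mathcal V'$, and
$\int F\,dU_\pm=\pm\int FG\,dU\ne0$.

(b) Let $1,\Psi_1,\dots,\Psi_q$ be a basis of $\mathcal V$. Let
$\mathcal K\subset\mathbb R^q$ be the convex set of vectors $\int\Psi\,d\pi$,
where $\pi$ ranges over the probability measures on $\Theta$. We claim that
$\int\Psi\,d\pi_0$ is an interior point of $\mathcal K$.

If it were not, a supporting hyperplane would give a nonzero
$P=\sum\lambda^iP_i\in\mathcal V$ with $P\ge0$ on $\Theta$ and
$\int P\,d\pi_0=0$. Then $P$ vanishes on the surface $w=uv$. Where $|uv|<1$,
this is an interior minimum in $w$, so $\partial P/\partial w$ vanishes there
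too. Both facts are polynomial identities in $(\lambda,u,v)$, so they hold for
each $P_i$ separately. Expanding in $w$ about $uv$ shows that $(w-uv)^2$ divides
every $P_i$. This square has total degree four, so $P_i=0$ for $i\le3$. It has
degree two in $w$, so $P_i=0$ for $i\ge4$. This contradiction proves the claim.

Consequently there are $\eta\in(0,1)$ and a probability measure $\pi'$ such that
$\eta U+(1-\eta)\pi'$ agrees with $\pi_0$ on $\mathcal V$. So do both measures
$\eta U_\pm+(1-\eta)\pi'$. They give different integrals to $F$, so one of these
integrals is nonzero. Take that measure as $\pi_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $M\ge4$ with $\nu/M\le\varepsilon$.

\paragraph{Step 1: the laws.}
Let $k\ge n$ be the $d$th power of an integer, and divide $[0,1]^d$ into $k$
cubes of side $h=k^{-1/d}$. Fix a nonzero smooth function $\varphi$ with values
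in $[0,1]$ and compact support in $(0,1)^d$. Let $\varphi_l$ be its rescaled
copy on cube $l$. Put $\delta_1=c_1h^\alpha$ and $\delta_2=c_1h^\beta$ with
$c_1\le1/4$, so that $\delta_1\delta_2=c_1^2k^{-\nu}$.

Given an index $j$ and a law $\pi$ on $\Theta$, draw $(\lambda_l,u_l,v_l,w_l)$
from $\pi$, independently for each cube. On cube $l$, let $Z$ have density
$\lambda_l/\bar\lambda$, where $\bar\lambda=k^{-1}\sum_l\lambda_l$. Given $Z=z$
in that cube, let $(Y,X_j)$ take the value $(y,x)\in\{-1,1\}^2$ with probability
\begin{equation}\label{eq:pmf}
\tfrac14\{1+\delta_1u_l\varphi_l(z)y+\delta_2v_l\varphi_l(z)x
+\delta_1\delta_2w_l\varphi_l(z)^2xy\}.
\end{equation}
The expression in braces is at least $1/3$. Given $Z=z$, let the predictors
$X_i$, $i\ne j$, be signs with means $\delta_2v_{il}\varphi_l(z)$, independent
of each other and of $(Y,X_j)$. The coefficients $v_{il}$ are drawn
independently and uniformly from $[-1,1]$. These predictors are inactive.

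For a sign $x$ we have $\phi_2(x)=\frac12\{\phi_2(1)+\phi_2(-1)\}+x\Delta$,
where $\Delta=\frac12\{\phi_2(1)-\phi_2(-1)\}\ne0$. The bumps have disjoint
supports, so $\|m\|_\alpha\le Cc_1$ and $\|g_i\|_\beta\le\max(1,Cc_1)$ for every
$i$. For small $c_1$, all these laws belong to $\mathcal P$.

\paragraph{Step 2: the signal.}
On cube $l$, the conditional covariance of $Y$ and $X_j$ is
$\delta_1\delta_2(w_l-u_lv_l)\varphi_l^2$. Therefore
\[
\theta_j=\frac{\delta_1\delta_2\|\Delta\|}{\bar\lambda}
\Big\|\frac1k\sum_lF(\lambda_l,u_l,v_l,w_l)\,q_l\Big\|,
\qquad q_l=k\int\varphi_l(z)^2\phi_1(z)\,dz .
\]
Here $\|q_l\|\le1$ and $\langle q_l,\phi_1(0)\rangle\ge c$. The average inside
the norm has mean $(\int F\,d\pi)\,k^{-1}\sum_lq_l$ and variance at most $C/k$.
By Chebyshev's inequality there is $c_2>0$ such that, with prior probability at
least $1-C/n$,
\begin{equation}\label{eq:signal}
\theta_j\ge3c_2k^{-\nu}\ \text{ if }\pi\in\{\pi_1,U_+\},\qquad
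\theta_j\le c_2k^{-\nu}\ \text{ if }\pi=U .
\end{equation}

\paragraph{Step 3: the divergence in one cube.}
Given the parameters, observe an i.i.d.\ sample whose size is Poisson with mean
$8n\bar\lambda$. The size is at least $n$ except with probability $C/n$. The
values of $(Z,Y,X_j)$ in cube $l$ form a Poisson process whose intensity is
$8n\lambda_l\,dz$ times \eqref{eq:pmf}. This involves only the parameters of
that cube, so the cubes remain independent after the parameters are averaged.

As a reference, take the Poisson process with uniform intensity on the cube
times $\{-1,1\}^2$ and total mass $\zeta=8n/(3k)\le3$. Relative to it, our
intensity has density $\ell$, equal to $3\lambda$ times the braces in
\eqref{eq:pmf}. Since $\ell\ge1$, the likelihood ratio
$\Lambda=e^{-\zeta(3\lambda-1)}\prod_{\rm points}\ell$ is at least
$e^{-9\bar f}$. For two parameter values, the Poisson generating functional
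gives $E_{\rm ref}(\Lambda\Lambda')=\exp(\zeta\langle\ell-1,\ell'-1\rangle)$.
The inner product is taken under the uniform law and equals
\[
(3\lambda-1)(3\lambda'-1)+9\lambda\lambda'\Big\{(\delta_1^2uu'+\delta_2^2vv')
\int\varphi^2+\delta_1^2\delta_2^2ww'\int\varphi^4\Big\}.
\]
Let $\chi^2(\pi,\pi')$ be the chi-square divergence between the mixtures of this
process under two priors. Bounding the denominator below by $e^{-9\bar f}$ and
expanding the exponential gives
\[
\chi^2(\pi,\pi')\le C\sum_{i_0,i_1,i_2,i_3\ge0}
\frac{(9\zeta)^{|i|}(\delta_1\delta_2)^{2i_3}}{i_0!\,i_1!\,i_2!\,i_3!}\,H_i^2 ,
\]
where $|i|=i_0+i_1+i_2+i_3$ and
\[
H_i=\int(3\lambda-1)^{i_0}(\lambda u)^{i_1}(\lambda v)^{i_2}(\lambda w)^{i_3}
\,d(\pi-\pi'),\qquad |H_i|\le2(3\bar f)^{|i|}.
\]
The integrand belongs to $\mathcal V'$ if $|i|\le M$. It belongs to $\mathcal V$
if $|i|\le3$, and also if $|i|\le M$ and $i_3\le1$. By Lemma \ref{lem:moment},
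the only terms left for $(\pi_1,\pi_0)$ have $|i|\ge4$ and $i_3\ge2$, or have
$|i|>M$. For $(U_+,U)$ only the terms with $|i|>M$ are left. Hence
\begin{equation}\label{eq:chi}
k\chi^2(\pi_1,\pi_0)\le C\{n^4k^{-3-4\nu}+n^{M+1}k^{-M}\},\qquad
k\chi^2(U_+,U)\le Cn^{M+1}k^{-M}.
\end{equation}

Over all cubes, one plus the divergence equals
$(1+\chi^2)^k\le\exp(k\chi^2)$. The ordering of the sample and the other
predictors are generated from these processes by a random mechanism that does
not depend on $\pi$. Including them leaves the divergence unchanged.

\paragraph{Step 4: proof of (a).}
Let $\mathbb P_j$ be the mixture law of all the data for the index $j$ and the
prior $\pi_1$. Under $\pi_0$, the probability \eqref{eq:pmf} factorizes, and
$X_j$ is generated exactly like the other predictors. The resulting law
$\mathbb P_0$ is therefore the same for every $j$. Let $k$ be the smallest $d$th
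power of an integer with
\[
k\ge C_3\max\{(n^4/\log p)^{1/(3+4\nu)},\,n^{1+1/M}\}.
\]
For large $C_3$, \eqref{eq:chi} gives
$\mathbb E_0(d\mathbb P_j/d\mathbb P_0)^2\le p^\varepsilon$.

Apply the rule to the first $n$ observations, and return the empty set if there
are fewer. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\frac1p\sum_j\mathbb P_j(j\in\widetilde{\mathcal D})
\le\frac1p\sum_j\{p^\varepsilon\,\mathbb P_0(j\in\widetilde{\mathcal D})\}^{1/2}
\le(d_2/p^{1-\varepsilon})^{1/2}.
\end{equation}
Choose $j$ whose term is at most the average. Parameters that violate
\eqref{eq:signal} and samples with fewer than $n$ points have total probability
at most $C/n$. Hence some fixed law in $\mathcal P$ has $\DS=\{j\}$, satisfies
the probability bound in (a), and has
\[
\theta_j\ge3c_2k^{-\nu}\ge
c\min\{n^{-\nu-\varepsilon},(\log p/n^4)^{\nu/(3+4\nu)}\}.
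\]

For the first term of $\underline\rho_n$, let $Z$ be uniform and independent of
$(Y,X_1,\dots,X_p)$. Under $\mathbb P_0$, let the latter be independent fair
signs. Under $\mathbb P_j$, multiply the probability mass function of each of
the $n$ observations by $1+\varrho yx_j$, where
$\varrho^2=\varepsilon\log p/n<1$. These laws are in $\mathcal P$. Under
$\mathbb P_j$ only $j$ is active, and
$\theta_j=\varrho\|\Delta\|\,\|E\phi_1(Z)\|\ge c\varrho$. Moreover,
$\mathbb E_0(d\mathbb P_j/d\mathbb P_0)^2=(1+\varrho^2)^n\le p^\varepsilon$, so
\eqref{eq:cs} applies again. Using the construction with the larger signal
proves (a).

\paragraph{Step 5: proof of (b).}
Take $j=1$, and let $k$ be the smallest $d$th power of an integer with
$k\ge C_3n^{1+1/M}$. For large $C_3$, \eqref{eq:chi} shows that the mixtures
under $U_+$ and $U$ are at total variation distance at most $1/10$. The two
error probabilities of any test between them thus add up to at least $9/10$.

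Suppose that $|\widetilde\theta_1-\theta_1|<c_2k^{-\nu}$ with probability at
least $2/3$ under every law in $\mathcal P$. By \eqref{eq:signal}, comparing
$\widetilde\theta_1$ with $2c_2k^{-\nu}$ gives a test whose error probabilities
add up to at most $2/3+C/n$. This is a contradiction for large $n$. Since
$k^{-\nu}\ge cn^{-\nu-\varepsilon}$, part (b) follows. \qed

\subsection{Proof of Corollary \ref{cor}}

Note that
$\kappa^*/2=\min[(1-\xi)/2,\ \max\{\nu,\ \nu(4-\xi)/(3+4\nu)\}]$.

(a) We have $\underline\rho_n\ge n^{-\kappa^*/2-\varepsilon-o(1)}$. Apply
Theorem \ref{thm:lower}(a) with $\varepsilon<\min\{1,\eta,(\kappa-\kappa^*)/2\}$.

(b) In both cases $\bar\rho_n(2\log p)=n^{-\kappa^*/2+o(1)}$. By
\eqref{eq:rank}, the error probability is at most $6/p$ for large $n$.

(c) If $4\nu<1-\xi$, both terms of $\bar\rho_n(2\log p)$ are smaller than
$n^{-\nu}$ by a power of $n$, because $\nu_0>0$. Theorem \ref{thm:sure} then
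gives exact recovery at some $\kappa>2\nu$. If $4\nu\ge1-\xi$, then
$\kappa^*\le2\nu$. A rule with exact recovery, modified to return the empty set
whenever it selects more than one predictor, would contradict Theorem
\ref{thm:lower}(a) with $d_2=1$ at every $\kappa>2\nu$.

(d) The exponent $\nu(4-\xi)/(3+4\nu)$ lies strictly between $\nu$ and
$(1-\xi)/2$. Hence, for small $\varepsilon$, both $\bar\rho_n(2\log p)$ and
$\underline\rho_n$ have order $(\log p/n^4)^{\nu/(3+4\nu)}$. \qed

\end{document}
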